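# Approximate K-Means++ from Few Coordinates: Upper and Lower Bounds for Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-MC² algorithm seeds K-Means from few data points, but it reads all $d$ coordinates of each. It has two guarantees: closeness to `k-means++` in total variation, and an expected $\mathcal O(\log k)$ approximation. We show that these have very different costs when one counts the matrix entries read. Let the data lie in $[0,1]^d$, let the optimal squared error per entry be at least $1/\Gamma$, and let the output be indices of data points.

The approximation guarantee can be obtained from $\mathcal O(k\Gamma)$ entries in expectation, for any number of points and any dimension. This is optimal up to a constant factor once $\Gamma$ exceeds a large multiple of $\log k$. In contrast, matching the distribution of `k-means++` within a fixed total variation distance below $1/2$ requires $\Omega(k^2\Gamma)$ entries for large $k$, $\Gamma\ge32$ and $d\ge k\Gamma\ln k$, and $\mathcal O(k^2\Gamma\log(k\Gamma))$ entries suffice. Both lower bounds are unconditional and hold for adaptive randomized algorithms.

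## 1 Introduction

K-Means clustering summarizes $n$ points in $\mathbb R^d$ by $k$ centers. The usual initialization is `k-means++` (Arthur and Vassilvitskii, 2007), which is $\mathcal O(\log k)$-competitive but scans the dataset once per center. Bachem et al. (2016a) replaced each scan by a short Markov chain. They proved that the resulting algorithm, K-MC², nearly reproduces the distribution of `k-means++`, and deduced that it inherits the approximation guarantee.

K-MC² is sublinear in only one direction of the data matrix. Almost every point it examines is discarded, yet each is read in full. We ask how much of this reading is necessary.

One might object that merely writing down $k$ centers takes time $kd$. However, seeds are data points and can be named by their indices. Even if their coordinates are needed later, they cost $kd$ once, whereas K-MC² pays $d$ at every step of every chain.

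**Our Contributions.** For data in $[0,1]^d$ with optimal error per entry at least $1/\Gamma$, we determine how far each guarantee of K-MC² can be improved.

- We give a test that accepts a point with probability proportional, up to constants, to its squared distance from the nearest of $k$ known centers. It reads $\mathcal O(\log k)$ coordinates in expectation, however small that distance is.
- Using the test, we obtain an $\mathcal O(\log k)$-competitive seeding from $\mathcal O(k\Gamma)$ entries. We prove a matching lower bound for $\Gamma$ above a large multiple of $\log k$.
- For large $k$, $\Gamma\ge32$ and $d\ge k\Gamma\ln k$, we construct datasets on which approximating the distribution of `k-means++` requires $\Omega(k^2\Gamma)$ entries. This is tight up to one logarithmic factor.

In this regime, obtaining the guarantee by simulating `k-means++` necessarily loses a factor of order $k$.

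## 2 Background & Related Work

**K-Means clustering.** A dataset $\mathcal X$ is an $n\times d$ matrix with entries in $[0,1]$, whose rows are the points. Equal rows count as different points, and $k\ge2$ throughout. We normalize errors per entry:
$$\Delta(x,y)=\frac{\|x-y\|_2^2}{d},\qquad \Delta(x,C)=\min_{c\in C}\Delta(x,c),\qquad \phi_C=\frac1n\sum_{x\in\mathcal X}\Delta(x,C).$$
Let $\phi^k_{OPT}$ be the minimum of $\phi_C$ over sets of $k$ points in $\mathbb R^d$. A *query* reveals one entry of $\mathcal X$. Queries may be adaptive, and there is no preprocessing.

**k-means++ and K-MC².** The `k-means++` seeding draws its first center uniformly. It draws each later center by $D^2$-sampling, that is, with probability proportional to $\Delta(x,C)$.

K-MC² with chain length $m$ makes $\mathcal O(kmd)$ queries. By Theorem 1 of Bachem et al. (2016a), $m=\mathcal O(\gamma'\log(k/\delta))$ gives total variation distance $\delta$. Here $\gamma'$ is the maximum of $\Delta(x,C)/\phi_C$ over $x\in\mathcal X$ and nonempty $C\subset\mathcal X$ with $|C|\le k$. Their Theorem 2 obtains the $\mathcal O(\log k)$ guarantee from $m=\mathcal O(\alpha\beta\log(\beta k))$, where $\mu$ is the mean and
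$$\alpha=\max_x\Delta(x,\mu)/\phi^1_{OPT},\qquad \beta=\phi^1_{OPT}/\phi^k_{OPT}.$$

**The parameter Γ.** Our multiplicative guarantees assume a known bound $\Gamma\ge1/\phi^k_{OPT}$. This is the entrywise counterpart of $\alpha\beta$. Put $\alpha_\infty=\max_{x,j}(x_j-\mu_j)^2/\phi^1_{OPT}$ and scale the data so that the widest column has range one. Then
$$\alpha_\infty\beta\le1/\phi^k_{OPT}\le4\alpha_\infty\beta,\qquad \alpha\le\alpha_\infty\le d\alpha. \tag{1}$$
An entrywise parameter is natural here, because hiding the informative columns among many constant ones changes neither $\alpha$ nor $\beta$.

**Related work.** Later accelerations of `k-means++` use better proposals (Bachem et al., 2016b) or rejection sampling (Cohen-Addad et al., 2020; Shah, Agrawal, and Jaiswal, 2025, 2026). They begin with a pass over the whole matrix. Jaiswal and Shah (2024) reach time $\tilde{\mathcal O}(\zeta^6k^2)$ for aspect ratio $\zeta$, also after $\mathcal O(nd)$ preprocessing. Bagaria et al. (2021) sample coordinates to find nearest neighbors, at a cost that depends on the gaps between distances.

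The closest query bounds concern the huge object model (Goldreich and Ron, 2022). Adar, Fischer, and Levi (2024) study one-sided testing of whether a distribution on binary strings has at most $k$ atoms or is $\epsilon$-far from this. They prove that $\Omega(\epsilon^{-1}k\log k)$ queries are necessary, with an upper bound larger by a factor $\min\{\log\epsilon^{-1},\log k\}$. Such a tester only has to detect that the optimal error is nonzero, whereas a seeding must compete with the optimum on arbitrary data. Our Theorem 3 shares their device of hiding rare rows among codewords. Grunau and Rozhoň (2020) use rare clusters for a lower bound on distance queries.

Perturbed $D^2$-sampling was analyzed by Bhattacharya et al. (2020), Grunau, Özüdoğru, and Rozhoň (2023) and Shah (2026). Our Lemma 1 adapts this work to arbitrary constant perturbations and is included for completeness.

## 3 Approximate $D^2$-sampling from Coordinates

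To perform $D^2$-sampling, it suffices to draw points uniformly and accept $x$ with probability $\Delta(x,C)$. With one center $c$, a single query does this: pick a random coordinate $j$ and accept with probability $(x_j-c_j)^2$. The difficulty is the minimum over several centers.

A *probe* picks $j$ uniformly, reads $x_j$, and declares that each $c\in C$ *errs* with probability $(x_j-c_j)^2$. Thus $c$ errs with probability $\Delta(x,c)$, independently across probes.

Algorithm 1 combines three classical ideas. Halving a center's weight at each error (Littlestone and Warmuth, 1994) concentrates the weight on centers near $x$. Random termination, known in Monte Carlo simulation as Russian roulette, makes long runs rare. Waiting for a second error, as in inverse binomial sampling (Haldane, 1945), lets the test skip distance scales at which nothing happens.

**Algorithm 1** ACCEPT$(x,C)$

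Set $K=\lceil\log_2k\rceil+3$, $t=W=1$ and $w(c)=1$ for all $c\in C$. Write $Z=\sum_cw(c)$. While $Z>2^{-K}$, do the following.

1. Draw $c$ with probability $w(c)/Z$ and make $2t$ probes.
   - If $c$ errs at least twice, set $t\leftarrow2t$.
   - If $c$ never errs, **reject**.
   - If $c$ errs once, **reject** with probability $1-W/(2t)$. Otherwise continue until its second error, at probe number $\tau$ of this step, and set both $t$ and $W$ to $\tau-1$.
2. Make $t$ new probes, halving each center's weight whenever it errs. Let $f=\log_2(Z_{\rm old}/Z_{\rm new})$.
3. Let $W'=\max\{W,t/(1+f)\}$. **Reject** with probability $1-W/W'$, and otherwise set $W\leftarrow W'$.

If the loop ends, **accept**.

**Theorem 1.** *Let $x\in[0,1]^d$ and let $C\subset[0,1]^d$ be a known set with $1\le|C|\le k$. Algorithm 1 makes $\mathcal O(\log k)$ probes in expectation. Its acceptance probability lies between $\Delta(x,C)/20$ and $8\Delta(x,C)$.*

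The proof is in Appendix A.

## 4 Approximate K-Means++ using K-PROBE

Reading the accepted centers in full would still cost $kd$ queries. We therefore first restrict the data to a random sample of columns.

**Algorithm 2** K-PROBE$(\mathcal X,k,\epsilon)$

1. Draw $D=\lceil8\ln(ek)/\epsilon\rceil$ columns uniformly with replacement. Write $\hat x\in[0,1]^D$ for the restriction of $x$ to them.
2. Draw a point $c_1$ uniformly, read $\hat c_1$, and set $C=\{c_1\}$.
3. Repeat $N=\lceil k/\epsilon\rceil$ times, stopping if $|C|=k$: draw $x$ uniformly, and if ACCEPT$(\hat x,\hat C)$ accepts, read $\hat x$ and add $x$ to $C$.
4. Return the indices of $C$.

**Theorem 2.** *There is an absolute constant $c_0\ge1$ such that, for every dataset in $[0,1]^d$ and every $0<\epsilon\le1$, K-PROBE returns at most $k$ centers with*
$$\mathbb E[\phi_C]\le c_0\left(\ln k\cdot\phi^k_{OPT}+\epsilon\right).$$
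*In expectation it uses $\mathcal O(\epsilon^{-1}k\log k)$ queries and $\mathcal O(\epsilon^{-1}k^2\log k)$ arithmetic and sampling operations.*

The proof is in Appendix B.

Suppose $\phi^k_{OPT}\ge1/\Gamma$. If $\Gamma\le\ln k$, any data point is already $\ln k$-competitive. Otherwise, $\epsilon=(\ln k)/\Gamma$ gives the $\mathcal O(\log k)$ guarantee with $\mathcal O(k\Gamma)$ queries and $\mathcal O(k^2\Gamma)$ operations.

If the scaling and $\Gamma$ are tight up to constants, (1) shows that this is $\mathcal O(k\alpha_\infty\beta)$ queries. The bound for K-MC² is $\mathcal O(kd\alpha\beta\log(\beta k))$. Ours is never of larger order, and it saves a factor $d\log(\beta k)$ when $\alpha_\infty=\mathcal O(\alpha)$.

## 5 Analysis

We now bound what any algorithm can achieve.

**Cost of the approximation guarantee.** We hide rare random rows among the words of a linear code. The two kinds of row look identical until $\Omega(\log k)$ entries of a row have been read.

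**Theorem 3.** *Let $k\ge4$, and allow algorithms to output any $k$ points of $\mathbb R^d$.*

*(a) For $0<\epsilon\le1/100$, achieving $\mathbb E[\phi_C]\le\epsilon$ on all binary datasets with $\phi^k_{OPT}=0$ requires $\Omega(\epsilon^{-1}k\log k)$ expected queries on one of them.*

*(b) For $1\le\rho\le\Gamma/2000$, achieving $\mathbb E[\phi_C]\le\rho\,\phi^k_{OPT}$ on all datasets in the unit cube with $\phi^k_{OPT}\ge1/\Gamma$ requires $\Omega(\rho^{-1}k\Gamma\log k)$ expected queries on one of them.*

The proof is in Appendix C. Theorem 2 with $\epsilon=\rho/(2c_0\Gamma)$ matches part (b). The query complexity of an expected $\rho$-approximation is therefore
$$\Theta\!\left(\frac{k\Gamma\log k}{\rho}\right)\qquad\text{for }2c_0\ln k\le\rho\le\Gamma/2000.$$
At $\rho=2c_0\ln k$, this is $\Theta(k\Gamma)$.

**Cost of the distribution.** Consider random binary rows of two densities. Suppose that about one row in $k$ is sparser still, by a relative amount of order $1/\sqrt k$. Once `k-means++` selects such a row, it lowers the distance to the centers for all remaining rows. This shifts the odds between the two densities by order $1/\sqrt k$, which is visible in $k$ draws. A single run thus detects a change that is both rare and faint, and any simulation must detect it too.

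**Theorem 4.** *For every $0<\delta<1/2$ there are $k_0$ and $c>0$ with the following property. Let $k\ge k_0$, $\Gamma\ge32$, $n=2k^2$ and $d\ge k\Gamma\ln k$. Suppose an algorithm outputs a set of indices within total variation distance $\delta$ of `k-means++` on every binary $n\times d$ dataset with $\phi^k_{OPT}\ge1/\Gamma$ and $\gamma'\le8$. Then it makes at least $ck^2\Gamma$ expected queries on one of them.*

The proof is in Appendix D. On these datasets K-MC² needs only $\mathcal O(kd\log k)$ queries. At $d=\lceil k\Gamma\ln k\rceil$ the lower bound is $\Omega(kd/\log k)$. In that dimension, no simulation of `k-means++` improves on K-MC² by more than a factor $\mathcal O(\log^2k)$.

In higher dimensions the cost stops growing.

**Theorem 5.** *For $0<\delta<1$ and $\Gamma\ge1$, there is an algorithm that makes $\mathcal O(\delta^{-2}k^2\Gamma\log(k\Gamma))$ expected queries and is within total variation distance $\delta$ of `k-means++` on every dataset in $[0,1]^d$ with $\phi^k_{OPT}\ge1/\Gamma$.*

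The proof is in Appendix E.

## 6 Conclusion

For bounded data, in the ranges stated above, the quality of `k-means++` costs $\Theta(k\Gamma)$ entries and its distribution costs $k^2\Gamma$ entries up to a logarithmic factor. Our constants are large, and we make no claim about practical running time. We leave open the remaining logarithm, the optimal dependence on $\delta$, and whether Theorem 3(b) is tight for $\rho=o(\log k)$.

## A Proof of Theorem 1

Write $p_c=\Delta(x,c)$ and $p=\min_cp_c$. Call a pass through the loop a *phase*, and the assignment $t,W\leftarrow\tau-1$ a *jump*. A subscript $i$ denotes a value at the end of phase $i$, with $t_0=W_0=1$ and $f_0=0$.

**The ideal process.** We compare the algorithm with a process that never rejects. In step 1 this process draws $c$ and the time $\tau$ of its second error. It doubles $t$ if $\tau\le2t$ and jumps otherwise. It then performs steps 2 and 3 without rejection. If it draws a center with $p_c=0$, it ends with $Z=0$ and $W=\infty$.

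Let $I$ be its number of phases. Every completed phase satisfies
$$t_i\ge2t_{i-1},\qquad W_i\ge W_{i-1},\qquad \frac{t_i}{1+f_i}\le W_i\le t_i. \tag{2}$$
Since $Z_0\le k$ and $Z_{I-1}>2^{-K}$,
$$1+\sum_{i<I}f_i\le1+K+\log_2k\le2K-2. \tag{3}$$

Given $c$ and $s>2t$, the ideal process jumps with $\tau=s$ with probability $(s-1)p_c^2(1-p_c)^{s-2}$. The algorithm does so with probability
$$2tp_c(1-p_c)^{2t-1}\cdot\frac W{2t}\cdot(1-p_c)^{s-2t-1}p_c=Wp_c^2(1-p_c)^{s-2}.$$
The ratio of the second probability to the first is $W_{\rm old}/W_{\rm new}$. The same holds for every other transition. Hence the algorithm survives $i$ phases along a given sequence of states with $1/W_i$ times the ideal probability of that sequence.

Unless stated otherwise, expectations below refer to the ideal process. In particular, the acceptance probability is $\mathbb E[1/W_I]$.

**Number of phases.** Suppose a phase draws $c$ with $p_c>0$, and let $\sigma$ be the time of its first error. Step 2 makes at least $\tau-1\ge\sigma$ probes. With $z=1-p_{c'}/2$, the weight of $c'$ is multiplied in expectation by at most
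$$\mathbb E[z^\sigma]=\frac{p_cz}{p_cz+p_{c'}/2}\le\frac{p_c}{p_c+p_{c'}/2}=:v(c,c').$$
Set $v(c,c')=0$ if $p_c=0$. Both $v(c,c')$ and $v(c',c)$ are at most $1$, and one of them is at most $2/3$. Averaging over $c$ and $c'$ drawn independently from $w/Z$ shows that a phase multiplies $Z$ by at most $5/6$ in expectation. By Markov's inequality, $\mathbb P[I>i]\le2^Kk(5/6)^i$. Thus $\mathbb E[I]=\mathcal O(\log k)$.

**Number of probes.** In the algorithm, a phase starting with values $t,W$ jumps with probability at most $Wp_c$. A jump takes $1/p_c$ additional probes on average. Step 1 therefore costs at most $2t+W\le3t$ in expectation, and step 2 never costs more than step 1. By (2) and (3), the expected total is at most
$$6\,\mathbb E\sum_{i=1}^I\frac{t_{i-1}}{W_{i-1}}\le6\,\mathbb E\sum_{i=1}^I(1+f_{i-1})=\mathcal O(\log k).$$

**Upper bound on acceptance.** If $p=0$, one weight stays at $1$ and the algorithm never accepts. Assume $p>0$ from now on.

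If the last phase jumps, then $W_I=t_I$. Otherwise $t_I=2t_{I-1}$ and $W_I\ge t_{I-1}/(1+f_{I-1})$. In both cases (3) gives $W_I\ge t_I/(4(K-1))$.

Generate the probes for step 2 in advance as one independent sequence. Let $T$ be the position in it of the $K$-th error of a fixed nearest center. That center's final weight is at most $2^{-K}$, so $T\le t_1+\dots+t_I\le2t_I$. The negative binomial distribution satisfies $\mathbb E[(K-1)/(T-1)]=p$. Hence
$$\mathbb E[1/W_I]\le8\,\mathbb E[(K-1)/T]\le8p.$$

**Lower bound on acceptance.** The value $W_I$ is the maximum of $1$, the jump values and the ratios $t_i/(1+f_i)$. We show that all of them are likely to be at most $18/p$.

Let $h=\lceil8/p\rceil\le9/p$. Markov's inequality, applied to $2^{-\text{errors}}$, shows that any given center errs at most once in $h$ probes with probability at most $2(1-p/2)^h<q:=0.04$.

In a phase with $t_{i-1}<h$, splitting the probes into two groups of $h$ gives
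$$\mathbb P[\tau>2h\mid\text{past}]\le q\,\mathbb P[\tau>h\mid\text{past}].$$
At most one such phase has $\tau>h$, because this forces $t_i\ge h$. So the probability that any of these phases has $\tau>2h$ is at most $q$.

The $r$-th phase with $t_{i-1}\ge h$ has $2t_{i-1}\ge2^rh$, so it jumps with probability at most $q^{2^r}$. Altogether, some jump value exceeds $2h$ with probability at most $q/(1-q)<0.05$.

For the ratios, note that $\mathbb E[2^{-f_i}\mid\text{past},t_i]\le e^{-pt_i/2}$. The event $t_i/(1+f_i)>18/p$ requires both $pt_i>18$ and $f_i<pt_i/18$. Its conditional probability is at most $2^{pt_i/18}e^{-pt_i/2}\le e^{-pt_i/3}$. Since $t_i$ at least doubles, the total probability is at most $\sum_{r\ge0}e^{-6\cdot2^r}<0.01$.

Therefore $\mathbb E[1/W_I]\ge0.94\,p/18\ge p/20$. ∎

## B Proof of Theorem 2

We use two facts from Arthur and Vassilvitskii (2007). Let $A$ be a finite set of points. A center drawn uniformly from $A$ gives $A$ an expected cost of twice its optimal one-center cost. Adding to any nonempty set of centers a point drawn from $A$ by $D^2$-sampling gives $A$ an expected cost of at most eight times that optimum.

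The next lemma uses the accounting of Dasgupta (2013) and a supermartingale in the style of Shah (2026).

**Lemma 1.** *Draw the first center uniformly and each later center with probabilities within a factor $\kappa\ge1$ of $D^2$-sampling. Stop at $k$ centers or at zero cost. Then $\mathbb E[\phi_C]=\mathcal O(\kappa^5\log k)\,\phi^k_{OPT}$.*

*Proof.* Fix an optimal partition into $k$ clusters, allowing empty ones. If the cost reaches zero, fill the remaining steps by repeating the first center. A cluster is *covered* once it contains a center, and a step is *wasted* if it covers no new cluster.

After $t$ steps, let $\psi_t(A)$ be the contribution of cluster $A$ to the cost $\phi_t$. Let $H_t$ be the total cost of the covered clusters. Let $u_t\ge k-t$ be the number of uncovered clusters and $M_t$ their average cost, with $M_t=0$ if $u_t=0$. Conditioned on a cluster, the sampling probabilities are at most $\kappa^2$ times those of $D^2$-sampling. The two facts above give $\mathbb E[H_t]\le8\kappa^2\phi^k_{OPT}$.

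We claim that
$$\mathbb E[M_k\mid\text{first }s\text{ steps}]\le(2\kappa^2+2)M_s. \tag{4}$$
This is clear if $M_s=0$. Otherwise, call a cluster *light* if it is uncovered at time $s$ and $\psi_s(A)\le2M_s$. Let $L_t$ count the light clusters still uncovered at time $t$, so that $L_s\ge u_s/2$. Put $\theta=2\kappa^2M_s$ and
$$G_t=\sum_{A\text{ uncovered}}(\psi_t(A)-\theta)^+,\qquad Y_t=\frac{G_t}{L_t+1}.$$

If $G_t=0$, it stays zero. Otherwise let $\lambda=\theta/(\kappa\phi_t)$. Each light cluster is hit with probability at most $\lambda$, and such a hit raises $Y_t$ by at most $G_t/(L_t(L_t+1))$. The expected increase from these hits is at most $\lambda Y_t$. Each cluster contributing to $G_t$ is hit with probability at least $\lambda$, which gives an expected decrease of at least $\lambda Y_t$. No other outcome increases $Y_t$.

Thus $Y_t$ is a supermartingale. Since $Y_s\le2M_s$ and $M_k\le\theta+Y_k$, (4) follows.

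The number of wasted steps equals $u_k$, so
$$\phi_k=H_k+\sum_{t=1}^{k-1}\mathbf 1[\text{step }t+1\text{ is wasted}]\,M_k.$$
A wasted step has $M_{t+1}\le M_t$. If $M_t>0$, its conditional probability is at most $\kappa H_t/\phi_t$, and $M_t\le\phi_t/(k-t)$. By (4), the $t$-th term has expectation at most $(2\kappa^2+2)\kappa\,\mathbb E[H_t]/(k-t)$. Summing proves the lemma. ∎

**Complexity.** The centers cost at most $kD$ queries. By Theorem 1, the tests cost $\mathcal O(N\log k)$ probes in expectation. Each probe takes one query and $\mathcal O(k)$ operations.

**Error on the sampled columns.** Hats denote quantities computed on the sampled columns, which we fix for now. Consider a run with no limit on the number of candidates, and let $C^s$ be its centers after $s$ candidates. By Theorem 1, Lemma 1 applies to its final output with $\kappa=160$.

If $|C^s|<k$, the next candidate is accepted with probability at least $\hat\phi_{C^s}/20$. At most $k$ candidates are accepted, so
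$$\sum_{s<N}\mathbb E\big[\hat\phi_{C^s}\mathbf 1[|C^s|<k]\big]\le20k.$$
The summand is nonincreasing in $s$, so its value at $s=N$ is at most $20\epsilon$. If $|C^N|=k$, the limit has no effect.

Let $O\subset[0,1]^d$ be an optimal solution for the original data. Averaging over the columns gives $\mathbb E[\hat\phi_O]=\phi^k_{OPT}$, and hence
$$\mathbb E[\hat\phi_C]\le\mathcal O(\log k)\,\phi^k_{OPT}+20\epsilon. \tag{5}$$

**Return to all columns.** The centers depend on the sampled columns, so we must show that the algorithm does not favor points whose distances are distorted. For $o\in O$ and $y\in\mathcal X$, define
$$b_o(y)=\Delta(o,y)\,\mathbf 1\big[\Delta(o,y)>2\hat\Delta(o,y)+\epsilon\big].$$
The Chernoff bound gives
$$\mathbb E[b_o(y)]\le\sup_{u>\epsilon}ue^{-Du/8}\le\epsilon/k. \tag{6}$$

Fix the columns again. Let $A$ be the optimal cluster of $o$, assumed nonempty, and let $r$ be the average of $\hat\Delta(x,o)$ over $A$. As in Aggarwal, Deshpande, and Kannan (2009), consider its *core*, the points of $A$ with $\hat\Delta(x,o)\le2r$. There are at least $|A|/2$ of them.

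Call $o$ *settled* once $\hat\Delta(o,C)\le8r$. Let $c(o)$ be the center nearest to $o$ in $\hat\Delta$ when this first happens, or at the end if it never does. Ties go to the earlier center.

Consider a step before $o$ is settled, and put $u=\hat\Delta(o,C)>8r$. By the triangle inequality for $\sqrt{\hat\Delta}$, every core point has $\hat\Delta(x,C)\ge u/4$. A core point is therefore added with probability at least $|A|u/(160n)$, and this settles $o$. A point $y$ with $\hat\Delta(o,y)<u$ has $\hat\Delta(y,C)\le4u$, so it is added with probability at most $32u/n$.

The ratio of these bounds is $5120/|A|$, and $o$ becomes settled at most once. Summing over steps and including the first center gives, for every $y$,
$$\mathbb P[c(o)=y]\le\frac1n+\frac{5120}{|A|}\le\frac{5121}{|A|}.$$
This holds for every choice of columns. With (6) it yields $\mathbb E[|A|\,b_o(c(o))]\le5121\,n\epsilon/k$.

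For the final centers $C$, the triangle inequality gives
$$|A|\hat\Delta(o,c(o))\le8|A|r+|A|\hat\Delta(o,C)\le10|A|r+2\sum_{x\in A}\hat\Delta(x,C),$$
$$\sum_{x\in A}\Delta(x,C)\le2\sum_{x\in A}\Delta(x,o)+2|A|\big(2\hat\Delta(o,c(o))+\epsilon+b_o(c(o))\big).$$
Sum over $o$, divide by $n$ and take expectations. The result is $\mathbb E[\phi_C]\le42\,\phi^k_{OPT}+8\,\mathbb E[\hat\phi_C]+\mathcal O(\epsilon)$, and (5) completes the proof. ∎

## C Proof of Theorem 3

Put $h=\lfloor\log_2(k/2)\rfloor\ge1$, $d=40h$ and $r=\lfloor h/16\rfloor$.

**A code.** Choose $a_1,\dots,a_d\in\mathbb F_2^h$ so that any $r$ of them are linearly independent. For $r\ge1$ a greedy choice works, because the number of excluded vectors is at most
$$\sum_{i<r}\binom di\le(640e)^{h/16}<2^h.$$
A *random codeword* is $(\langle a_j,z\rangle)_{j\le d}$ for uniform $z\in\mathbb F_2^h$. It takes at most $k/2$ values, and any $r$ of its bits are independent and uniform.

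**Random rows are far from fixed centers.** Suppose $x\in\{0,1\}^d$ has at least $39h$ independent uniform bits. For a fixed center $c$, Hoeffding's inequality shows that fewer than $39h/4$ coordinates satisfy $|x_j-c_j|\ge1/2$ with probability at most $e^{-39h/8}$. Since $k<2^{h+2}$, we have $ke^{-39h/8}<1/2$. For every fixed set $C$ of at most $k$ centers, it follows that
$$\mathbb E[\Delta(x,C)]\ge\frac12\cdot\frac{39}{640}>\frac1{40}. \tag{7}$$

**Part (a).** Take $g=\lfloor k/2\rfloor$ blocks of $L=\lfloor1/(100\epsilon)\rfloor$ rows. In each block, one uniformly chosen row is *planted* and is uniform on $\{0,1\}^d$. All other rows are random codewords, and all choices are independent. There are at most $k$ distinct rows, so $\phi^k_{OPT}=0$.

Fix the algorithm's random choices. When it asks for an $(r+1)$-th distinct entry of a row, we *open* the row by revealing its contents and whether it is planted. The answers in an unopened row have the same likelihood under both row types. So, given everything revealed, an unopened planted row is uniformly located among the unopened rows of its block, and its unread bits are uniform.

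Let $Q$ be the expected number of queries and $B$ the number of opened rows. Then $\mathbb E[B]\le Q/(r+1)$. While fewer than $L/2$ rows of a block are open, each opening finds its planted row with probability at most $2/L$. At most $2B/L$ blocks ever have $L/2$ or more open rows. Hence at most $4Q/((r+1)L)$ planted rows are opened in expectation.

If $Q\le(r+1)gL/8$, at least $g/2$ planted rows remain unopened in expectation. By (7),
$$\mathbb E[\phi_C]\ge\frac{g/2}{40gL}=\frac1{80L}>\epsilon.$$
A correct algorithm therefore has $Q>(r+1)gL/8=\Omega(\epsilon^{-1}k\log k)$.

**Part (b).** Take a dataset $\mathcal X$ from part (a) with $\epsilon=20\rho/\Gamma$, and put $\eta=\sqrt{80/\Gamma}$. Let $\mathcal X'\subset[0,1]^{2d}$ consist of all $(x,\eta s)$ with $x\in\mathcal X$ and $s\in\{0,1\}^d$.

Applying (7) to the last $d$ coordinates shows that the optimal cost of $\mathcal X'$ is at least $\eta^2/80=1/\Gamma$. The centers $(x,\eta/2,\dots,\eta/2)$ show that it is at most $\eta^2/8=10/\Gamma$.

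A query to $\mathcal X'$ needs at most one query to $\mathcal X$. Projecting a $\rho$-approximation for $\mathcal X'$ onto the first $d$ coordinates gives expected cost at most $20\rho/\Gamma=\epsilon$ on $\mathcal X$. The bound from part (a) applies. ∎

## D Proof of Theorem 4

Put $\xi=(1-2\delta)/7$. We choose $M\ge3000$ large in terms of $\xi$, and then $k_0$ large in terms of $M$ and $\xi$. Set
$$\theta=4/\Gamma\le1/8,\qquad\pi=M/k,\qquad\eta=M/\sqrt k\le1/2,\qquad\zeta=\eta/1000.$$

**Two distributions.** Call the first $n/2$ rows *dense* and the others *sparse*. Mark each sparse row independently with probability $\pi$. Given the marks, all entries are independent Bernoulli variables whose mean, the *density*, depends on the row.

- Under $P_0$, dense rows have density $2\theta$ and all sparse rows have density $\theta$.
- Under $P_1$, the marked rows instead have density $(1-\eta)\theta$.

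Rows of densities $a$ and $b$ have expected distance $w(a,b)=a+b-2ab$. On our range, $w$ is increasing in both arguments and lies in $[3\theta/4,4\theta]$.

Call an outcome *typical* if at least $\pi n/4$ rows are marked and every pairwise distance is within a factor $1\pm\zeta$ of this expectation. By the Chernoff bound, a given pair fails with probability at most $2e^{-\zeta^2d/\Gamma}\le2k^{-9}$. The expected number of marks is $\pi n/2=Mk$. For large $k$, the outcome is therefore typical with probability at least $1-\xi$ under both distributions.

In a typical dataset all pairwise distances lie in $[0.7\theta,4.2\theta]$, so $\gamma'\le6n/(n-k)\le8$. For a cluster of $s$ points, the sum of $\Delta$ to its mean is $1/s$ times the sum over unordered pairs. This is at least $0.35\theta(s-1)$. Thus $\phi^k_{OPT}\ge0.35\theta(n-k)/n\ge1/\Gamma$, and typical datasets satisfy both hypotheses.

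**k-means++ distinguishes the distributions.** Fix a typical outcome. If $b$ is the smallest density among the current centers, an unselected row of density $a$ has weight $(1\pm\zeta)w(a,b)$. Define
$$h(b)=\frac{w(2\theta,b)}{w(2\theta,b)+w(\theta,b)}=\frac12+\frac1{2(3+z(b))},\qquad z(b)=\frac{2b}{\theta(1-2b)}.$$
The function $h$ is decreasing. Also $z(\theta)\in[2,8/3]$ and $z((1-\eta)\theta)\le(1-\eta)z(\theta)$, so
$$h((1-\eta)\theta)-h(\theta)\ge\frac{\eta z(\theta)}{2(3+z(\theta))^2}\ge\frac\eta{25}.$$

Let $q_t$ be the conditional probability that center $t$ is dense. At most a fraction $1/k$ of either half has been selected. For large $k$, this depletion and the distance errors together change the log-odds by at most $4\zeta$, and so the probability by at most $\zeta$. The lower weights of marked rows can only increase $q_t$. Consequently:

- Under $P_0$, $q_t\le h(\theta)+\zeta$ for all $t$.
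- Under $P_1$, $q_t\ge h(\theta)-\zeta$ once a sparse center has been chosen.
- Under $P_1$, $q_t\ge h(\theta)-\zeta+\eta/25$ once a marked center has been chosen.

Let $T_1$ and $T_2$ be the steps at which the first sparse and the first marked center are chosen. Until they occur, these events have probability at least $1/12$ and $\pi/24$ per step, respectively. So $T_1\le\zeta k$ and $T_2\le k/2$, except with probability $e^{-M/72}+o(1)$. In that case, under $P_1$,
$$\sum_tq_t\ge kh(\theta)-2\zeta k+\eta k/50=kh(\theta)+0.018\,\eta k.$$
Under $P_0$, the sum is always at most $kh(\theta)+0.001\,\eta k$.

The number of dense centers minus $\sum_tq_t$ is a sum of martingale differences with total variance at most $k/4$. By Chebyshev's inequality, its absolute value exceeds $0.005\,\eta k$ with probability at most $10^4/M^2$.

Let $E$ be the event that at least $kh(\theta)+0.01\,\eta k$ output indices are dense. For $M$ and $k$ large, `k-means++` gives $E$ probability at most $\xi$ on typical outcomes of $P_0$, and at least $1-\xi$ on typical outcomes of $P_1$.

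**Few queries do not distinguish them.** Suppose the algorithm makes at most $Q$ expected queries on every admissible dataset. We may assume that it never repeats a query. Stop it before it exceeds $Q/\xi$ queries. On an admissible dataset, this changes the output with probability at most $\xi$. The stopped algorithm satisfies
$$P_1(E)-P_0(E)\ge1-2\delta-6\xi=\xi.$$

Consider the joint law of the marks, the algorithm's random choices and the answers. Only queries to marked rows contribute to its relative entropy. Each contributes
$$\mathrm{KL}\big(\mathrm{Ber}(\theta)\,\|\,\mathrm{Ber}((1-\eta)\theta)\big)\le\frac{\eta^2\theta^2}{(1-\eta)\theta(1-\theta)}\le3\eta^2\theta.$$
Under $P_0$ the marks are independent of the queries, so at most $\pi Q/\xi$ queries hit marked rows in expectation. Pinsker's inequality and the chain rule give
$$2\xi^2\le\mathrm{KL}(P_0\|P_1)\le\frac{3\pi\eta^2\theta Q}{\xi}=\frac{12M^3Q}{\xi k^2\Gamma}.$$
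Hence $Q\ge\xi^3k^2\Gamma/(6M^3)$. ∎

## E Proof of Theorem 5

Sample $D=\lceil288\,k\Gamma\ln(2k)/\delta^2\rceil$ columns with replacement, and put $\nu=\ln(2k)/D$. Given centers $C$, write
$$f(x)=\Delta(x,C),\qquad g(x)=\hat\Delta(x,C)+\nu,$$
and let $F\ge1/\Gamma$ and $G$ be their averages over $\mathcal X$. The *surrogate process* draws its first center uniformly and later centers proportionally to $g$. We first compare it with `k-means++` and then implement it.

**Accuracy.** The mean $\hat p$ of $\ell$ independent $[0,1]$ variables with expectation $p$ satisfies
$$\mathbb P\big[|\sqrt{\hat p}-\sqrt p|\ge y\big]\le2e^{-\ell y^2}. \tag{8}$$
This follows from the relative entropy bound of Hoeffding (1963), since $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\ge(\sqrt q-\sqrt p)^2$.

Fix $x$ and $C$ independently of the columns, and let $Y=\max_{c\in C}|\hat\Delta(x,c)^{1/2}-\Delta(x,c)^{1/2}|$. By (8), $DY^2$ is stochastically dominated by $\ln(2k)$ plus a unit exponential variable. Hence $\mathbb E[Y^2]\le2\nu$ and $\mathbb E[Y^4]\le5\nu^2$.

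The difference $R=|\sqrt f-\sqrt g|$ is at most $Y+\sqrt\nu$, so $\mathbb E[R^2]\le6\nu$ and $\mathbb E[R^4]\le48\nu^2$. Since $g\ge\nu$,
$$\mathbb E\frac{(f-g)^2}{g}\le\mathbb E\left[8R^2+\frac{2R^4}\nu\right]\le144\nu.$$

Using $\ln u\le u-1$ twice, the relative entropy of one $D^2$-sampling step with respect to a surrogate step is at most
$$\frac1{nF}\sum_x\Big(f\ln\frac fg-f+g\Big)\le\frac\Gamma n\sum_x\frac{(f-g)^2}g.$$
Under `k-means++`, the centers are independent of the sampled columns. The chain rule therefore bounds the relative entropy between the joint laws of columns and centers by $144k\Gamma\nu\le\delta^2/2$. By Pinsker's inequality, the two processes can be coupled to agree except with probability $\delta/2$.

We also need $G$ to be large. By Minkowski's inequality, $G<1/(4\Gamma)$ forces the average of $R^2$ over $\mathcal X$ to exceed $1/(4\Gamma)$. Along the `k-means++` run, this happens at some step with probability at most $24k\Gamma\nu\le\delta/12$.

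**Implementation.** A surrogate step can be performed by repeatedly drawing $x\in\mathcal X$ and $U\in[0,2]$ uniformly and accepting when $U\le g(x)$. Evaluating this condition takes $D$ queries, so we screen candidates first.

Let $s=\lceil40\ln(16k^2/\delta)\rceil$. If $U\le4\nu$, the candidate passes. Otherwise, read $\lceil s/U\rceil$ independent random coordinates of $\hat x$. The candidate passes if its empirical distance to every center is at least $U/2$. Only passing candidates are read on all $D$ columns. If a step has not succeeded after $m=\lceil8\Gamma\ln(8k/\delta)\rceil$ candidates, stop and output arbitrary indices.

If $4\nu<U\le g(x)$, then $\hat\Delta(x,c)\ge3U/4$ for every center. By (8), the screen discards such a candidate with probability at most $2ke^{-s/40}\le\delta/(8k)$. If $G\ge1/(4\Gamma)$, the unscreened step needs more than $m$ candidates with probability at most $\delta/(8k)$. The total variation distance from `k-means++` is thus at most
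$$\frac\delta2+\frac\delta{12}+\frac\delta8+\frac\delta8<\delta.$$

**Queries.** Put $p=\hat\Delta(x,C)$. For $U>\max\{4\nu,2ep\}$, the Chernoff bound for the nearest center shows that the candidate passes with probability at most $(2ep/U)^{s/2}\le(2ep/U)^2$. Integrating over $U$, it passes with probability at most $2\nu+2ep\le6g(x)$.

It is accepted with probability at least $g(x)/4$. Each step therefore reads at most $24$ candidates on all $D$ columns in expectation. Screening costs $\mathcal O(s\log(1/\nu))$ expected queries per candidate. The expected total is
$$\mathcal O\big(kD+kms\log(1/\nu)\big)=\mathcal O\big(\delta^{-2}k^2\Gamma\log(k\Gamma)\big).\qquad∎$$
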